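# Best-Iterate, Random-Iterate, and Last-Iterate Convergence Have Different Optimal Rates in Noisy Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025a) showed that the best iterate of Optimistic Multiplicative Weights Update (OMWU) can converge much faster than a random iterate. We ask whether such a separation can be forced on every algorithm. We study zero-sum matrix games in which the players observe their loss vectors with unbiased noise, and rates whose constants are polylogarithmic in the number of actions. We prove that the optimal last-iterate, random-iterate, and best-iterate exponents are pairwise different:
$$\tfrac13\le\alpha_{\rm last}\le\tfrac38\;<\;\tfrac37\le\alpha_{\rm rand}\le\tfrac7{15}\;<\;\alpha_{\rm best}=\tfrac12 .$$
The impossibility results hold for all randomized algorithms, including those that control both players. Both separations also hold within the class of uncoupled algorithms. Our algorithms change the geometry of the optimistic step of OMWU. With exact feedback, this change alone gives a uniform $O(\sqrt{\log d/T})$ random-iterate rate.

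## 1 Introduction

Learning dynamics in zero-sum games are usually analyzed through the average of their iterates. When the players bear the cost of the strategies they use while learning, the iterates themselves matter. Three guarantees on their duality gaps are in common use.

- *Last-iterate* convergence bounds the gap in every round.
- *Random-iterate* convergence bounds the mean gap over the rounds, which is the social dynamic regret per round.
- *Best-iterate* convergence bounds the smallest gap so far.

For OMWU these guarantees behave differently. Cai et al. (2024) ruled out any last-iterate rate that is uniform over games. Cai et al. (2025a) ruled out a polynomial random-iterate rate, and proved an $O(T^{-1/6})$ best-iterate rate in $2\times2$ games with a fully mixed equilibrium. Lazarsfeld et al. (2026) improved this to $\tilde O(T^{-1/2})$. Zou (2026) obtained a polynomial best-iterate rate in each fixed dimension and raised the random-iterate lower bound to a constant.

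These results concern particular update rules, and they do not separate the last iterate from a random one. With exact feedback, another rule avoids the difficulty: Cai et al. (2025b) transfer the $O(\log d/T)$ rate of the average iterate to the last iterate, where $d$ is the number of actions. With noisy feedback, the average iterate still converges at rate $O(\sqrt{\log d/T})$ (Nemirovski et al., 2009), and one might expect the same transfer to be possible.

> *Is the separation between the three notions a property of particular algorithms, or of learning in matrix games itself?*

The closest precedent is due to Fiegel et al. (2025). They prove an $\Omega(T^{-1/(2+p)})$ bound on the $L^p$ last-iterate rate, $p\le2$, for uncoupled players with bandit feedback. That obstruction comes from the information the players lack about each other. If they observe each other's actions, the rate $T^{-1/2}$ returns, with a factor polynomial in $d$ (Hait et al., 2026; Zhang, 2026). For noisy gradient feedback, the best anytime last-iterate rate we found in the literature is $O(T^{-1/4})$ (Kim and Alacaoglu, 2026). It is proved in Euclidean geometry, so on the simplex its constant is polynomial in $d$. For matrix games with noisy loss vectors, we know of no earlier algorithm-independent lower bound above $T^{-1/2}$.

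| Convergence | Lower bound, all algorithms | Upper bound | Uncoupled upper bound |
|---|---|---|---|
| Last iterate | $T^{-3/8}$ | $T^{-1/3}$ | |
| Random iterate | $T^{-7/15}$ | $T^{-3/7}$ | $T^{-2/5}$ |
| Best iterate | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |

*Table 1. Rates in matrix games with noisy loss vectors, up to factors polylogarithmic in $d$ and $T$. The first two rows are new.*

### Contributions and Techniques

We show that under noise the separation belongs to the problem. The exponents below are defined in Section 2.

**Theorem 1.** *The optimal exponents satisfy*
$$\tfrac13\le\alpha_{\rm last}\le\tfrac38,\qquad \tfrac37\le\alpha_{\rm rand}\le\tfrac7{15},\qquad \alpha_{\rm best}=\tfrac12 .$$
*Among uncoupled algorithms, they satisfy $\alpha_{\rm last}\le\frac38<\frac25\le\alpha_{\rm rand}\le\frac7{15}<\frac12=\alpha_{\rm best}$.*

**Lower bounds.** We construct games in which play near equilibrium is uninformative, so an algorithm must accept a large gap in order to learn. It follows that no reduction from average-iterate to last-iterate convergence, or even to random-iterate convergence, can preserve the rate $\sqrt{\log d/T}$.

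**Upper bounds.** We keep the multiplicative weights update of OMWU, but regularize its optimistic step with the squared $\ell_1$ norm. Every upper bound in Table 1 follows from one lemma about this scheme.

**Techniques.** The last-iterate lower bound reduces to detecting whether a Gaussian matrix has been made singular. The random-iterate lower bound must also prevent a few expensive rounds from revealing the game. We achieve this with auxiliary actions that punish concentrated strategies. The proof overviews credit the ideas we borrow.

## 2 Preliminaries

Let $A\in[-1,1]^{d_1\times d_2}$, $d=\max\{d_1,d_2,3\}$, and $\mathcal Z=\Delta^{d_1}\times\Delta^{d_2}$. The $x$-player minimizes $x^\top Ay$ and the $y$-player maximizes it. For $z=(x,y)$, let $F(z)=(Ay,-A^\top x)$ and
$$\operatorname{Gap}(z)=\max_{u\in\mathcal Z}\langle F(z),z-u\rangle=\max_j(A^\top x)_j-\min_i(Ay)_i .$$
The map $F$ is linear and $\langle F(z),z\rangle=0$. The gap is convex, lies in $[0,2]$, and is a $2$-Lipschitz function of $F(z)$ in $\ell_\infty$.

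We use the norm $\|z\|^2=\|x\|_1^2+\|y\|_1^2$ and its dual $\|\cdot\|_*$. Then $\|F(v)\|_*\le\|v\|$, the squared diameter of $\mathcal Z$ is at most $8$, and $\operatorname{KL}(z,z')\ge\frac12\|z-z'\|^2$. The letters $c,C$ denote positive absolute constants. Martingale differences $X_i$ satisfy Nemirovski's inequality, a consequence of the smoothness of $\|\cdot\|_q^2$ for $q\asymp\log d$ (see Juditsky and Nemirovski, 2008):
$$\mathbb E\Big\|\sum_iX_i\Big\|_*^2\le C\log d\sum_i\mathbb E\|X_i\|_*^2. \tag{1}$$

**Online learning dynamics.** In round $t$, the algorithm plays $z^t\in\mathcal Z$ and observes $F(z^t)+\xi^t$. Conditionally on the past and on $z^t$,
$$\mathbb E\,\xi^t=0,\qquad\mathbb E\|\xi^t\|_\infty^2\le4 .$$
This is the usual second-moment model, and it includes all unbiased feedback with entries in $[-1,1]$. An *instance* is a matrix together with such a noise process. The algorithm knows only $d_1,d_2$ and may be randomized. It is *uncoupled* if each player uses only her own block of the feedback.

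**Notions of convergence.** The last-iterate, random-iterate, and best-iterate errors at time $T$ are
$$\operatorname{Gap}(z^T),\qquad\frac1T\sum_{t\le T}\operatorname{Gap}(z^t),\qquad\min_{t\le T}\operatorname{Gap}(z^t).$$
An algorithm has *exponent* $\alpha$ for one of these errors if there is a constant $C_0$ with the following property. On every instance, with probability at least $1/2$, the error is at most $C_0\log^{C_0}(dT)\,T^{-\alpha}$ for all $T$ simultaneously. We write $\alpha_{\rm last},\alpha_{\rm rand},\alpha_{\rm best}$ for the suprema over algorithms.

These are the uniform rates of Cai et al. (2025a), with the added requirement of polylogarithmic dependence on $d$.

## 3 Lower Bounds for All Algorithms

**Theorem 2 (Last iterate).** *Let $n$ be sufficiently large. Suppose that on every instance with $d\le2n$, with probability at least $1/2$, an algorithm has $\operatorname{Gap}(z^t)\le\varepsilon_t$ for all $t\le T$. Then*
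$$\sum_{t\le T}\varepsilon_t^2\ge cn\qquad\text{or}\qquad\varepsilon_T\ge\frac{c}{n^{3/2}\sqrt{\log n}} .$$
*Consequently $\alpha_{\rm last}\le3/8$.*

For the consequence, take $n=\lceil T^{1/4}\rceil$. An exponent $\alpha\in(3/8,1/2)$ would violate both alternatives for large $T$.

**Remark 1.** Taking $T=n^5$ shows that a last-iterate rate of the form $C(d)/\sqrt t$ requires $C(2n)=\Omega(\sqrt{n/\log n})$. For the average iterate, $O(\sqrt{\log n})$ suffices.

The noise in Theorem 2 is heavy-tailed. The next result shows that the last iterate is separated from a random iterate under bounded noise too. Under *sign feedback*, the observed coordinates are independent $\pm1$ variables with means $F(z^t)_i$.

**Theorem 3 (Last iterate, bounded noise).** *For every algorithm, all large $T$, and all $K\le T$, there is a game with $d\le2T^{21}$ such that under sign feedback, with probability at least $0.9$,*
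$$\sum_{t\le T}\operatorname{Gap}(z^t)^2\ge\frac K9\qquad\text{or}\qquad\min_{t\le T}\operatorname{Gap}(z^t)\ge\frac1{16K^2}.$$

With $K=\lceil T^{1/5}\rceil$, this bounds the last-iterate exponent under sign feedback by $2/5<3/7$.

**Theorem 4 (Random iterate).** *For every algorithm and all large $T$, there is an instance with $d\le T^3$ on which, with probability at least $0.9$,*
$$\frac1T\sum_{t\le T}\operatorname{Gap}(z^t)\ge c\,T^{-7/15}(\log T)^{-1/15}.$$

**Proposition 1 (Best iterate).** $\alpha_{\rm best}\le1/2$.

### 3.1 Proof Overview

The full proofs are in Appendix A. For $\|h\|_\infty\le1$, define
$$\operatorname{Mask}(h)=\begin{cases}h/\|h\|_\infty^2&\text{with probability }\|h\|_\infty^2,\\0&\text{otherwise.}\end{cases}$$
This vector has mean $h$, and $\mathbb E\|\operatorname{Mask}(h)-h\|_\infty^2\le1$. We say that the mask *opens* in the first case. Noise of this type was used by Arjevani et al. (2023) for nonconvex optimization.

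**Last iterate.** Given $B,b$ with $|B_{ji}|+|b_j|\le1$, the *signed game* $(B,b)$ has the signed coordinate vectors as actions and loss $y^\top(Bx+b)$. We identify a mixed strategy with its mean, which lies in the unit $\ell_1$ ball.

**Lemma 1.** *If $Bx^*+b=0$ for some $x^*$ with $\|x^*\|_1\le\frac12$, then every profile of the signed game satisfies $\|Bx+b\|_\infty\le\operatorname{Gap}(z)$ and $\|F(z)\|_\infty\le3\operatorname{Gap}(z)$.*

In such a game, the feedback $\operatorname{Mask}(F(z^t))$ gives the algorithm only about $\sum_t\varepsilon_t^2$ matrix-vector products. We show that accuracy $\varepsilon$ needs about $\varepsilon^{-2/3}$ of them. This exponent is familiar from the deterministic complexity of matrix games (Kornowski and Shamir, 2025; Karmarkar et al., 2026). We need a bound for randomized algorithms, on games satisfying Lemma 1.

Let $\mathsf N_n$ be the law of an $n\times n$ standard Gaussian matrix $G$. Let $\mathsf S_n$ be the law of $(I-\phi\phi^\top)G$, where $\phi$ is an independent uniform unit vector.

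**Lemma 2.** *Let $n\ge4$. Suppose a randomized test makes at most $q\le n/2$ adaptive products with $M$ or $M^\top$. Its acceptance probabilities under $M\sim\mathsf N_n$ and $M\sim\mathsf S_n$ differ by at most $\sqrt{q/(2n)}$.*

The proof adapts the deflation argument of Braverman et al. (2020) for Wishart matrices.

**Random iterate.** In the Gaussian game, a round with constant gap reveals a whole product, which is cheap when gaps are averaged. We therefore use a different game, based on the difference chain from lower bounds for linear systems and bilinear problems (Nemirovski, 1992; Ouyang and Xu, 2021).

The chain has $K$ hidden links of strength $\lambda$. The auxiliary actions make it costly to put more than $1/K$ of the mass on one link, or to probe a distant link with a sparse strategy. Each link then costs a total gap of order $1/\lambda$. Until all links are found, the gap is at least of order $\lambda/\sqrt K$.

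## 4 Convergence Rates

**Theorem 5 (Random and best iterate).** *There is an algorithm whose expected random-iterate error is $O(T^{-3/7}\log d)$ for all $T$. There are uncoupled algorithms with expected random-iterate error $O(T^{-2/5}\log d)$ and with expected best-iterate error $O(T^{-1/2}\log d)$. The three algorithms have exponents $3/7$, $2/5$, and $1/2$ in the sense of Section 2.*

**Theorem 6 (Last iterate).** *There is an algorithm that, with probability at least $3/4$, has $\operatorname{Gap}(z^t)=O(t^{-1/3}\log^{4/3}(dt))$ for all $t$.*

Together with Section 3, these theorems prove Theorem 1.

### 4.1 Proof Overview

The full proofs are in Appendix B. Fix a step size $\eta$ and a number of steps $K$. Let $w^0=\hat z^1$ be the uniform profile, and let $g^0$ estimate $F(w^0)$. In step $k=1,\dots,K$, choose a *probe* $w^k\in\mathcal Z$, form an estimate $g^k=F(w^k)+\delta^k$, and set
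$$\hat z^{k+1}=\operatorname*{argmin}_{z\in\mathcal Z}\big\{\eta\langle g^k,z\rangle+\operatorname{KL}(z,\hat z^k)\big\}.$$
Each $\delta^k$ has mean zero given the history up to the choice of $w^k$. A step may take many rounds. The output is $\bar w=\frac1K\sum_{k=1}^Kw^k$.

We call the probes *admissible* if there are an absolute constant $\beta\in(0,\frac18]$ and random variables $e_k$ such that
$$\eta\langle F(w^k),w^k-u\rangle\le\tfrac14\|u-\hat z^k\|^2-\beta\|w^k-\hat z^k\|^2+e_k\quad\text{for all }u\in\mathcal Z, \tag{2}$$
$$\mathbb E\,e_k\le\tfrac\beta8\,\mathbb E\|\hat z^k-w^{k-1}\|^2+C\eta^2\,\mathbb E\|\delta^{k-1}\|_*^2. \tag{3}$$

For OMWU, the first term on the right of (2) would be $\operatorname{KL}(u,\hat z^k)$. That term is large when $u$ uses an action that has almost disappeared. The squared norm stays small for small deviations, so (2) controls the gap of the probe.

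**Lemma 3.** *Let the probes be admissible, and let $V=\eta^2\sum_{k=0}^K\mathbb E\|\delta^k\|_*^2$. Then*
$$\mathbb E\operatorname{Gap}(\bar w)\le\frac{C(\log d+V)}{\eta K}.$$
*Moreover, there are random variables $R_k$ with $\sum_{k=1}^K\mathbb ER_k\le C(\log d+V)$ and*
$$\eta s\operatorname{Gap}(w^k)\le4s^2+R_k\quad\text{for all }s\in[0,1]. \tag{4}$$

**Lemma 4 (Short steps).** *For $\eta=1/100$, the probes*
$$w^k\in\operatorname*{argmin}_{w\in\mathcal Z}\big\{\eta\langle g^{k-1},w\rangle+\tfrac18\|w-\hat z^k\|^2\big\}$$
*are admissible. Each player can compute her own block.*

**Lemma 5 (Long steps).** *For every $\eta\ge1$, admissible probes can be computed with $O(\eta^2\log d)$ rounds per step.*

Extrapolation with a squared norm appears in Song et al. (2020). Lemma 5 adapts the variance-reduced inner loop of Carmon et al. (2019). Alternating between exploration and playing an average, as in Theorem 5, is also used by Fiegel et al. (2025). In Theorem 6 we mix each probe with a known good profile and recover its loss vector by linearity, following Cai et al. (2025b).

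For short steps, taking $s=\eta\operatorname{Gap}(w^k)/8$ in (4) gives
$$\sum_{k=1}^K\mathbb E\operatorname{Gap}(w^k)^2\le C(\log d+V). \tag{5}$$
The scheme therefore tolerates noise proportional to the gap of the probe. This is the noise that mixing produces.

**Remark 2.** With exact feedback, play each probe of Lemma 4 once. Then $V=0$, and (5) gives a uniform random-iterate rate $O(\sqrt{\log d/T})$. The point $\hat z^k$ is still exponential weights on the full cumulative loss. Thus changing only the optimistic step removes the random-iterate obstruction of Cai et al. (2025a).

## 5 Conclusion and Discussion

In matrix games with noisy loss vectors, the three notions of convergence have three different optimal exponents. We have not determined the exact values of $\alpha_{\rm last}$ and $\alpha_{\rm rand}$. Our hard games have $\operatorname{poly}(T)$ actions, so they do not restrict the exponents when constants may depend arbitrarily on $d$. The noise in Theorem 4 is heavy-tailed and depends on the history. Whether the random and best iterates also separate under sign feedback is open.

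## A Missing Proofs in Section 3

### A.1 Proof of Lemma 1

We have $\operatorname{Gap}(z)=\|Bx+b\|_\infty+\|B^\top y\|_\infty-b^\top y$. Also $|b^\top y|=|\langle x^*,B^\top y\rangle|\le\frac12\|B^\top y\|_\infty$. Hence
$$\operatorname{Gap}(z)\ge\|Bx+b\|_\infty+\tfrac12\|B^\top y\|_\infty .$$
The entries of $F(z)$ are $\pm(B^\top y)_i+b^\top y$ and $\pm(Bx+b)_j$. Both claims follow. ∎

### A.2 Proof of Lemma 2

Both laws are invariant under orthogonal multiplication on either side. They are therefore determined by the laws of their singular values, and so are invariant under transposition.

Consider a product $Mv=\rho u$, where $u,v$ are unit vectors and $\rho>0$. Choose orthogonal matrices $O_u,O_v$ with first columns $u,v$. Then
$$O_u^\top MO_v=\begin{pmatrix}\rho&g^\top\\0&M'\end{pmatrix}.$$
Under $\mathsf N_n$, the variables $u,\rho,g,M'$ are independent. The vector $u$ is uniform, $\rho\sim\chi_n$, $g\sim N(0,I_{n-1})$, and $M'\sim\mathsf N_{n-1}$.

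Under $\mathsf S_n$, the same holds with $\rho\sim\chi_{n-1}$ and $M'\sim\mathsf S_{n-1}$. Indeed, $(u,\phi)$ is a uniform orthonormal pair, independent of $\rho$. Given $(u,\rho)$,
$$O_u^\top(I-\phi\phi^\top)O_u=\operatorname{diag}(1,\,I-\phi'\phi'^\top)$$
for a uniform unit vector $\phi'\in\mathbb R^{n-1}$. The restriction of $G$ to $v^\perp$ is Gaussian and independent of $(Gv,\phi)$, which gives the claim. Products with $M^\top$ are handled by transposition.

Reveal $(u,\rho,g)$ to the test. Each later product with $M$ or $M^\top$ now reduces to one product with $M'$ or $M'^\top$. By induction, the outcome of the test is a function of its own randomness and of $q$ independent triples. The laws of the triples do not depend on the queries. They differ between the two models only in that $\chi_k$ is replaced by $\chi_{k-1}$, for $k=n,\dots,n-q+1$.

The Hellinger affinity of $\chi_k$ and $\chi_{k-1}$ is
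$$\frac{\Gamma((2k-1)/4)}{\sqrt{\Gamma(k/2)\,\Gamma((k-1)/2)}}=\exp\Big(-\tfrac1{32}(\log\Gamma)''(s)\Big)$$
for some $s\ge(k-1)/2\ge n/4$. Since $(\log\Gamma)''(s)\le2/s$ for $s\ge1$, the affinity is at least $e^{-1/(4n)}$. Affinities multiply, so the total variation distance is at most $\sqrt{1-e^{-q/(2n)}}\le\sqrt{q/(2n)}$. ∎

### A.3 Proof of Theorem 2

Write $M=[\,m\mid M_1]$, where $m$ is the first column. Put $\Lambda=4\sqrt{\log n}$ and $a=1/(40n)$. Consider the signed game
$$(B,b)=\frac1{2\Lambda}(M_1,\,am)$$
with feedback $\operatorname{Mask}(F(z^t))$.

Under $\mathsf S_n$, all entries of $M$ are at most $\Lambda$ in absolute value with probability $1-o(1)$. The kernel of $M$ is spanned by a uniform unit vector $\theta$, and $|\theta_1|\ge1/(20\sqrt n)$ with probability at least $0.95$. In that case $x^*=a(\theta_2,\dots,\theta_n)/\theta_1$ satisfies $Bx^*+b=0$ and $\|x^*\|_1\le\frac12$. So with probability at least $0.9$, the instance is valid and Lemma 1 applies.

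Suppose, for a contradiction, that $\sum_t\varepsilon_t^2\le10^{-5}n$ and $\varepsilon_T\le a/(40\Lambda\sqrt n)$. We build a test that simulates the algorithm, using independent uniform variables $U_t\in[0,1]$.

- If $U_t>9\varepsilon_t^2$, the test returns feedback $0$.
- Otherwise it computes $F(z^t)$ with two products. It returns $F(z^t)/\|F(z^t)\|_\infty^2$ if $U_t<\|F(z^t)\|_\infty^2$, and $0$ if not.
- At the end it uses one more product, and accepts if $\|M_1x^T+am\|_2\le a/20$.

The test rejects as soon as it would exceed $n/50$ products. By Markov's inequality, this happens with probability at most $0.05$.

Generate the true masks from the same $U_t$. Suppose Lemma 1 applies and the true run satisfies its guarantee. Then $\|F(z^t)\|_\infty^2\le9\varepsilon_t^2$ in every round, so the simulated and true runs coincide. Also $\|M_1x^T+am\|_2\le2\Lambda\sqrt n\,\varepsilon_T\le a/20$. Under $\mathsf S_n$, the test therefore accepts with probability at least $0.9\cdot\frac12-0.05=0.4$.

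Under $\mathsf N_n$, the distance from $m$ to the range of $M_1$ is distributed as $|N(0,1)|$. Acceptance requires this distance to be at most $1/20$, which has probability less than $0.05$. But Lemma 2 allows a difference of at most $0.1$. ∎

### A.4 Proof of Theorem 3

Let $m=T^{20}$ and $\tau=T^{-11}$. In a signed game, give each player $K$ blocks of $m$ coordinates. Hide one independent uniform index in each block. Let $a_k$ and $b_k$ be the coordinates of $x$ and $y$ at the hidden index of block $k$, and set $a_0=1/(2K)$. The loss is
$$\tfrac14\sum_{k=1}^Kb_k(a_{k-1}-a_k).$$
Its entries lie in $[-\frac12,\frac12]$. Lemma 1 applies, with $x^*$ equal to $a_0$ at each hidden index and zero elsewhere.

List $a_0,b_1,a_1,\dots,b_K,a_K$ as $w_0,\dots,w_{2K}$, and put $w_{2K+1}=0$. The loss is $\frac14\sum_l\pm w_{l-1}w_l$. The coefficient of $w_l$ is $s_l=\frac14(\pm w_{l-1}\pm w_{l+1})$. It is half the difference of two entries of $F(z)$, so $|s_l|\le3\operatorname{Gap}(z)$.

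Let $\sigma_l$ be the first round with $|w_l|>\tau$. For $1\le l\le2K$, define
$$E_l=\Big\{\sigma_l\le T,\ \sum_{t<\sigma_l}(s_l^t)^2\le1\Big\}.$$

**The events $E_l$ are unlikely.** Let $Q_l$ be the joint law of the indices and the run when the terms containing $w_l$ are deleted from the loss. Under $Q_l$, the play is independent of the hidden index of $w_l$. Thus $Q_l(E_l)\le T/(\tau m)=T^{-8}$.

Stop the run just before the feedback of the first round $t$ in which $t=\sigma_l$, or $t=T$, or $\sum_{t'\le t}(s_l^{t'})^2>1$. The indices and the stopped run determine $E_l$. In each earlier round, the mean feedback vectors of the two games have squared Euclidean distance at most $2s_l^2+2Km\tau^2$.

Two signs with means $\mu,\nu\in[-\frac12,\frac12]$ have $\chi^2$-divergence at most $\frac43(\mu-\nu)^2$. These conditional divergences therefore sum to at most $6$ along every stopped path. Hence the stopped likelihood ratio has second moment at most $e^6$ under $Q_l$. Cauchy–Schwarz gives $\mathbb P(E_l)\le e^3T^{-4}$. With probability at least $0.9$, no $E_l$ occurs.

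**Links are found in order.** Suppose no $E_l$ occurs. If $\sigma_{2K}>T$, Lemma 1 gives
$$\operatorname{Gap}(z^t)\ge\frac{a_0-\tau}{4K}\ge\frac1{16K^2}\quad\text{for all }t\le T.$$

Suppose instead that $\sigma_{2K}\le T$. The rounds up to $T$ that precede $\min\{\sigma_{l-1},\sigma_{l+1}\}$ contribute at most $T\tau^2<\frac12$ to $\sum_t(s_l^t)^2$. Downward induction from $l=2K$ therefore gives
$$\sigma_{l-1}<\sigma_l\qquad\text{and}\qquad\sum_{\sigma_{l-1}\le t<\sigma_l}(s_l^t)^2\ge\tfrac12 .$$
These $2K$ intervals are disjoint, so $9\sum_t\operatorname{Gap}(z^t)^2\ge K$. Averaging over the hidden indices gives a fixed game. ∎

### A.5 Proof of Theorem 4

Set
$$m=T,\qquad\Lambda=4\sqrt{\log T},\qquad K=\lfloor(T/\Lambda^4)^{2/15}\rfloor,\qquad\lambda=\frac1{K^3\Lambda^2}.$$
Then $T\ge K^{3/2}/\lambda^2$. Draw independent uniform signs $u_{ki},v_{kj}$ for $k\in[K]$ and $i,j\in[m]$.

**The game.** A row action is a tuple $(k,i,s,p)\in[K]\times[m]\times\{\pm1\}\times[m]$. A column action is a tuple $(j,s',\psi)$ with $j\in[m]$ and $s'\in\{\pm1\}$. Its last component $\psi$ is one of the $m+K$ functions
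$$\psi(k,i)=\mathbf 1\{i=i_0\}\qquad\text{or}\qquad\psi(k,i)=\mathbf 1\{k=k_0\}-1/K .$$
For mixed strategies $x,y$ and $l\in[K]$, define
$$a_l=K\,\mathbb E_x\big[\mathbf 1\{k=l\}\,s\,u_{li}\big],\qquad b_l=\mathbb E_y[s'v_{lj}],\qquad r_l=a_{l-1}-a_l,$$
with $a_0=1$. The matrix is given by
$$3\,x^\top Ay=\lambda\sum_{l=1}^Kb_lr_l+\mathbb E_{x,y}\big[\psi(k,i)-\mathbf 1\{j=p\}\big]. \tag{6}$$
Its entries lie in $[-1,1]$, and $d\le T^3$ for large $T$.

**Bounding the gap.** Let
$$h_x=\max_{i_0}\mathbb P_x(i=i_0),\qquad h_y=\max_{j_0}\mathbb P_y(j=j_0),\qquad e_x=\max_{k_0}\mathbb P_x(k=k_0)-1/K.$$
Put $H=\max\{h_x,e_x\}+h_y\ge2/m$ and $D=3\operatorname{Gap}(x,y)$.

The column player can deviate to a uniform $j$, with the best $s'$ for each $j$ and the best $\psi$. The row player can deviate to a uniform $(k,i)$, with $s=u_{ki}$ and the best $p$. The latter deviation makes every $r_l$ zero. Together they give
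$$D\ge\frac\lambda m\sum_j\Big|\sum_lv_{lj}r_l\Big|+H-\frac2m .$$

By Hoeffding's inequality, the following holds with probability $1-o(1)$. For every product of two or four of the signs $v_{1j},\dots,v_{Kj}$, its average over $j$ is within $1/(2K^2)$ of its expectation. On this event, for every $r$, the variable $X_j=\sum_lv_{lj}r_l$ has second moment over $j$ at least $\frac12\|r\|_2^2$ and fourth moment at most $4\|r\|_2^4$. Hölder's inequality bounds the average of $|X_j|$ below by $\|r\|_2/6$. Thus every profile satisfies
$$D\ge\lambda\|r\|_2/6\qquad\text{and}\qquad H\le D+2/m. \tag{7}$$

**The noise.** The noise process keeps a counter $\kappa$, initially $0$. Put $b_{K+1}=v_{K+1,j}=0$. Then
$$\sum_lb_lr_l=\sum_{l\le\kappa}b_lr_l+b_{\kappa+1}a_\kappa+\sum_{l>\kappa}a_l(b_{l+1}-b_l).$$
Split $3F=F_0+F_1+F_2$ as follows.

- $F_0$ comes from the first sum on the right and from the expectation in (6).
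- $F_1$ is the column player's block of the term $\lambda b_{\kappa+1}a_\kappa$.
- $F_2$ is the remainder.

For $\kappa<K$, we have $\|F_1\|_\infty=\lambda|a_\kappa|$ and
$$\|F_2\|_\infty\le\lambda\max\Big\{3K\max_{l>\kappa}|b_l|,\ \max_j\Big|\sum_{l>\kappa}a_l(v_{l+1,j}-v_{lj})\Big|\Big\}.$$
Both norms are at most $3K\lambda\le1$. The feedback is $\frac13(F_0+\operatorname{Mask}(F_1)+\operatorname{Mask}(F_2))$, with independent masks. It satisfies the noise conditions. The counter increases by one whenever the first mask opens. Let $p_1=\|F_1\|_\infty^2$ and $p_2=\|F_2\|_\infty^2$ be the opening probabilities. Both vanish when $\kappa=K$.

**An auxiliary run.** Using the same randomness, run the algorithm with $\operatorname{Mask}(F_2)$ replaced by $0$. The two runs have the same iterates up to and including the first round in which the second mask opens.

In the auxiliary run, the history and the current iterate depend only on the signs with first index at most $\kappa$. The other signs remain conditionally independent and uniform. In $(a_l/K)_l$ and in each $b_l$, the squared coefficients of the signs sum to at most $h_x$ and $h_y$, respectively. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
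$$|a_l|\le K\Lambda\sqrt H,\qquad|b_l|\le\Lambda\sqrt H,\qquad\Big|\sum_{l'>\kappa}a_{l'}(v_{l'+1,j}-v_{l'j})\Big|\le2K\Lambda\sqrt H \tag{8}$$
for all $t\le T$, $l>\kappa$, and $j\in[m]$. For the last bound, condition also on all the $v_{lj}$.

Assume (7) and (8). For $\kappa<K$, we claim that
$$a_\kappa^2\le4K^2e_x+4a_{\kappa+1}^2+4|r_{\kappa+1}| .$$
If $|a_\kappa|>2$, then $|a_\kappa|\le1+Ke_x$ gives $|a_\kappa|\le2Ke_x$, and the first term suffices. If $|a_\kappa|\le2|a_{\kappa+1}|$, the second term suffices. Otherwise $|a_\kappa|\le\min\{2,2|r_{\kappa+1}|\}$, and the third term suffices. Since $\lambda K^2\Lambda^2=1/K$, we obtain
$$p_1\le24\lambda D+8\lambda H/K,\qquad p_2\le9\lambda H/K. \tag{9}$$

Also, as long as $\kappa<K$,
$$D\ge\lambda/(12\sqrt K). \tag{10}$$
If $|a_K|\le\frac12$, this follows from (7) and $\sum_lr_l=1-a_K$. Otherwise (8) gives $H\ge K\lambda/4$, and the second inequality of (7) applies.

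**Conclusion.** Let $Q=K/(1000\lambda)$, and suppose the true run has $\sum_{t\le T}D^t\le Q$. Then $\sum_tH^t\le Q+2\le2Q$. Sum (9) up to and including the first opening of the second mask, or up to $T$ if there is none. This gives
$$\sum_tp_1^t\le K/25,\qquad\sum_tp_2^t\le0.018 .$$

For coins with predictable success probabilities $p^t$, the expected number of successes in rounds with $\sum_{t'\le t}p^{t'}\le L$ is at most $L$. Hence, outside an event of probability $0.018+0.04$, the second mask never opens and the counter stays below $K$. Then (10) gives
$$\sum_{t\le T}D^t\ge\frac{T\lambda}{12\sqrt K}\ge\frac K{12\lambda}>Q,$$
a contradiction.

Therefore $\sum_t\operatorname{Gap}(z^t)>Q/3$ with probability at least $0.9$. Finally, $Q=K^4\Lambda^2/1000\ge c\,T^{8/15}(\log T)^{-1/15}$. Averaging over the signs gives a fixed instance. ∎

### A.6 Proof of Proposition 1

Take $10T$ rows and one column. A uniformly hidden row has loss $-\varepsilon$, where $\varepsilon=(10T)^{-1/2}$, and the other rows have loss $0$. With probability at least $0.9$, the feedback $\operatorname{Mask}(F(z^t))$ is zero in all $T$ rounds. Under zero feedback, the play is independent of the hidden row, and at most $T$ rows ever receive mass above $1/2$. With probability at least $0.8$, every gap is therefore at least $\varepsilon/2$. ∎

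## B Missing Proofs in Section 4

### B.1 Proof of Lemma 3

The mirror descent inequality and Pinsker's inequality give, for all $u\in\mathcal Z$,
$$\eta\langle g^k,\hat z^{k+1}-u\rangle\le\operatorname{KL}(u,\hat z^k)-\operatorname{KL}(u,\hat z^{k+1})-\tfrac12\|\hat z^{k+1}-\hat z^k\|^2 .$$
Add (2) with comparator $\hat z^{k+1}$, and use
$$\eta|\langle\delta^k,\hat z^{k+1}-\hat z^k\rangle|\le\tfrac18\|\hat z^{k+1}-\hat z^k\|^2+2\eta^2\|\delta^k\|_*^2.$$
With $S_k=\|\hat z^{k+1}-\hat z^k\|^2+\|w^k-\hat z^k\|^2$, this yields
$$\eta\langle F(w^k),w^k-u\rangle+\beta S_k\le\operatorname{KL}(u,\hat z^k)-\operatorname{KL}(u,\hat z^{k+1})+e_k+2\eta^2\|\delta^k\|_*^2-\eta\langle\delta^k,\hat z^k-u\rangle .$$

Sum over $k$, maximize over $u$, and take expectations. By bilinearity, the first terms give $\eta K\,\mathbb E\operatorname{Gap}(\bar w)$. The KL terms contribute at most $2\log d$. The terms $\langle\delta^k,\hat z^k\rangle$ have mean zero, and (1) gives
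$$\eta\,\mathbb E\max_{u\in\mathcal Z}\Big\langle\sum_k\delta^k,u\Big\rangle\le C\sqrt{V\log d}.$$

Let $S=\sum_k\mathbb ES_k$. Since $\hat z^1=w^0$ and $\|\hat z^{k+1}-w^k\|^2\le2S_k$, condition (3) gives $\sum_k\mathbb Ee_k\le\frac\beta4S+CV$. Hence
$$\eta K\,\mathbb E\operatorname{Gap}(\bar w)+\tfrac{3\beta}4S\le C(\log d+V).$$
Both terms on the left are nonnegative, so each is bounded.

Finally, let $u^*$ attain the gap of $w^k$. Apply (2) with $u=w^k+s(u^*-w^k)$. Since $\|u-\hat z^k\|^2\le2\|w^k-\hat z^k\|^2+16s^2$, we obtain (4) with $R_k=\frac12\|w^k-\hat z^k\|^2+e_k$. The bound on $\sum_k\mathbb ER_k$ follows from the bound on $S$. ∎

### B.2 Proof of Lemma 4

By the definition of $w^k$,
$$\eta\langle g^{k-1},w^k-u\rangle\le\tfrac18\|u-\hat z^k\|^2-\tfrac18\|w^k-\hat z^k\|^2.$$
Let $h=F(w^k)-g^{k-1}$. Young's inequality and the triangle inequality give
$$\eta\langle h,w^k-u\rangle\le\tfrac1{32}\|w^k-\hat z^k\|^2+\tfrac1{32}\|u-\hat z^k\|^2+16\eta^2\|h\|_*^2,$$
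$$\|h\|_*^2\le3\big(\|w^k-\hat z^k\|^2+\|\hat z^k-w^{k-1}\|^2+\|\delta^{k-1}\|_*^2\big).$$
Since $48\eta^2<1/128$, conditions (2) and (3) hold with $\beta=1/16$ and
$$e_k=48\eta^2\big(\|\hat z^k-w^{k-1}\|^2+\|\delta^{k-1}\|_*^2\big).$$
The objective defining $w^k$ is a sum of one term for each player. ∎

### B.3 Proof of Lemma 5

Write $\hat z=\hat z^k$, $w'=w^{k-1}$, $g=g^{k-1}$, and $\delta=\delta^{k-1}$. Let $p=1+1/\log d$ and $\omega(x,y)=\frac1{16}(\|x\|_p^2+\|y\|_p^2)$. We have $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$, and $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$. Thus
$$\tfrac1{120}\|v\|^2\le\omega(v)\le\tfrac1{16}\|v\|^2,$$
and $\omega$ is $\sigma$-strongly convex in $\|\cdot\|$ with $\sigma=1/(60\log d)$.

**Estimating differences.** For $v\in\mathcal Z$, write
$$v-w'=\big(\rho_x(x^+-x^-),\ \rho_y(y^+-y^-)\big),$$
where $x^\pm,y^\pm$ are mixed strategies and $\rho_x,\rho_y$ are half the $\ell_1$ norms of the two blocks. Play $(x^+,y^+)$ and $(x^-,y^-)$, and subtract the second observation from the first. Multiply the first block by $\rho_y$ and the second by $\rho_x$. The result $h$ has conditional mean $F(v)-F(w')$, and its conditional second moment in $\|\cdot\|_*$ is at most $C\|v-w'\|^2$.

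**The inner loop.** Let $N=\lceil C_1\eta^2\log d\rceil$. For $i=1,\dots,N$, set
$$v^i=\operatorname*{argmin}_{v\in\mathcal Z}\Big\{(N+i)\,\omega(v-\hat z)+\eta\Big\langle ig+\sum_{j<i}h^j,\,v\Big\rangle\Big\},$$
and obtain $h^i=F(v^i)-F(w')+\zeta^i$ as above. The probe is $w^k=\frac1N\sum_iv^i$. This takes $2N$ rounds.

Let $\Phi_i(v)=(N+i)\omega(v-\hat z)+\eta\langle ig+\sum_{j\le i}h^j,v\rangle$, so that $\min\Phi_0=0$. The point $v^i$ minimizes the $N\sigma$-strongly convex function $\Phi_i-\eta\langle h^i,\cdot\rangle$. Therefore
$$\min\Phi_i\ge\min\Phi_{i-1}+\omega(v^i-\hat z)+\eta\langle g+h^i,v^i\rangle-\frac{\eta^2\|h^i\|_*^2}{2N\sigma}.$$
Define
$$W=\frac1N\sum_i\|v^i-\hat z\|^2,\quad\bar\zeta=\frac1N\sum_i\zeta^i,\quad J=\frac{\eta^2}{2N^2\sigma}\sum_i\|h^i\|_*^2,\quad\mu=\frac\eta N\sum_i\langle\zeta^i,v^i-\hat z\rangle .$$
Sum over $i$, use $\min\Phi_N\le\Phi_N(u)$, and substitute $g+h^i=F(v^i)+\delta+\zeta^i$. After division by $N$,
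$$\eta\langle F(w^k),w^k-u\rangle\le\tfrac18\|u-\hat z\|^2-\tfrac W{120}+J-\mu+\eta\langle\delta+\bar\zeta,u-\hat z\rangle-\eta\langle\delta,w^k-\hat z\rangle .$$
Apply Young's inequality to the last two terms, and use $\|w^k-\hat z\|^2\le W$. This gives (2) with $\beta=1/360$ and
$$e_k=-\tfrac W{360}+J-\mu+4\eta^2\|\bar\zeta\|_*^2+94\eta^2\|\delta\|_*^2 .$$
We have $\mathbb E\mu=0$. By (1) and the second-moment bound on $h^i$,
$$\mathbb EJ+4\eta^2\,\mathbb E\|\bar\zeta\|_*^2\le\frac{C\eta^2\log d}N\big(\mathbb EW+\mathbb E\|\hat z-w'\|^2\big).$$
A sufficiently large $C_1$ gives (3). ∎

### B.4 Proof of Theorem 5

Use epochs of lengths $L=2^j$, $j\ge2$. In each epoch, run the scheme from the beginning and then play $\bar w$ for the remaining rounds. If the epoch ends first, abandon the run. Since gaps are nonnegative, this can only reduce the sums below.

Obtain $g^k$ by playing $w^k$ for $n=\lceil\eta^2K\rceil$ rounds and averaging. By (1), $V=O(\log d)$. Lemma 3, with $s=K^{-1/2}$, gives
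$$\mathbb E\operatorname{Gap}(\bar w)\le\frac{C\log d}{\eta K},\qquad\sum_{k=1}^K\mathbb E\operatorname{Gap}(w^k)\le\frac{C\sqrt K\log d}\eta .$$
Charge a gap of $2$ to each round spent at $w^0$ or in an inner loop. The expected sum of gaps in the epoch is then at most
$$C\log d\,\Big(\eta K^{3/2}+\eta^2K+\frac L{\eta K}\Big).$$

- Long steps with $K=\lceil L^{2/7}\rceil$ and $\eta=\sqrt K$ give $O(L^{4/7}\log d)$.
- Short steps with $K=\lceil L^{2/5}\rceil$ give $O(L^{3/5}\log d)$.
- For the best iterate, use short steps with $K=\lfloor\sqrt L/2\rfloor$. The scheme takes at most $L/2$ rounds, and $\mathbb E\operatorname{Gap}(\bar w)=O(L^{-1/2}\log d)$.

The last two algorithms are uncoupled. Summing over epochs proves the random-iterate bounds, and the last completed epoch gives the best-iterate bound.

By Markov's inequality, the bound for epoch $j$ is exceeded by a factor $10j^2$ with probability at most $1/(10j^2)$. A union bound gives the guarantees for all $T$ simultaneously. ∎

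### B.5 Proof of Theorem 6

Phase $j=0,1,\dots$ has target $\varepsilon=2^{-j}$. It begins with a profile $\bar z$ of gap at most $2\varepsilon$, and ends with one of gap at most $\varepsilon$. Phase $0$ begins with the uniform profile.

**Robust estimates.** A coordinatewise median of block means estimates $F(z)$ within $\varepsilon/8$ in $\ell_\infty$. For the $\nu$-th such estimate, we use $O(\varepsilon^{-2}\log(d\nu))$ rounds at $z$. By the Chebyshev and Azuma inequalities, this makes its failure probability at most $1/(20\nu^2)$.

We analyze an idealized run in which each failed estimate is replaced by the exact value. It coincides with the true run with probability at least $0.9$.

**Finding a safe mixture.** For a profile $w$, let $z(\gamma)=(1-\gamma)\bar z+\gamma w$. Then
$$F(w)=\big(F(z(\gamma))-(1-\gamma)F(\bar z)\big)/\gamma. \tag{11}$$
Robust estimates at $z(\gamma)$ and $\bar z$ therefore give a number $\widehat G$ with $\gamma|\widehat G-\operatorname{Gap}(w)|\le4\varepsilon$.

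Start with $\gamma=\varepsilon$. While $\gamma<1$ and $\gamma\widehat G\le8\varepsilon$, double $\gamma$ and estimate again. Throughout this search, $\gamma\operatorname{Gap}(w)\le24\varepsilon$. By convexity, every played profile has gap at most $26\varepsilon$. At the end, either $\gamma=1$ or $\gamma\operatorname{Gap}(w)>4\varepsilon$. In both cases,
$$\gamma^{-2}\le1+\operatorname{Gap}(w)^2/\varepsilon^2. \tag{12}$$

**One attempt.** Run the scheme with short steps and $K=\lceil C_2\varepsilon^{-1}\log d\rceil$. For each probe $w^k$, first find $\gamma$ as above. Then play each of $z(\gamma)$ and $\bar z$ for $\lceil C_3\varepsilon^{-2}\log d\rceil$ fresh rounds, and substitute the sample means in (11). The resulting $g^k$ is conditionally unbiased. By (1) and (12),
$$\mathbb E\|\delta^k\|_*^2\le\frac C{C_3}\big(\varepsilon^2+\mathbb E\operatorname{Gap}(w^k)^2\big).$$
In particular, $V$ is finite. Summing and applying (5) gives
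$$V\le\frac C{C_3}\big((C_2+1)\log d+V\big).$$
If $C_3$ is large enough relative to $C_2$, then $V\le\log d$. If $C_2$ is large enough, Lemma 3 then gives $\mathbb E\operatorname{Gap}(\bar w)\le\varepsilon/8$. So $\operatorname{Gap}(\bar w)\le\varepsilon/4$ with probability at least $1/2$, conditionally on all earlier attempts.

**Verification.** Run the mixture search on $\bar w$, and reject if it ends with $\gamma<1$. Otherwise $\bar w$ is safe to play, and a robust estimate gives its gap within $\varepsilon/4$. Accept if this estimate is at most $\varepsilon/2$.

Every accepted profile has gap at most $\varepsilon$, and every profile with gap at most $\varepsilon/4$ is accepted. Repeat attempts until one is accepted, and begin the next phase from it.

**Counting rounds.** With probability at least $1-\sum_{j\ge0}2^{-(j+4)}=7/8$, each phase $j$ uses at most $j+4$ attempts. An attempt runs $K+2$ searches, each with at most $j+1$ values of $\gamma$. If round $t$ lies in phase $j$, then
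$$t\le C(j+1)^2\,8^j\log^2(dt).$$
Also $j\le1+\log_2t$, because phase $j-1$ lasts at least $2^{j-1}$ rounds. Hence, with probability at least $3/4$,
$$\operatorname{Gap}(z^t)\le26\cdot2^{-j}=O\big(t^{-1/3}\log^{4/3}(dt)\big)\quad\text{for all }t.\qquad∎$$
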